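# Bandits for the Median of All Collected Rewards: Minimax Regret and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse player of a $K$-armed stochastic bandit is judged by the median of the $N$ rewards it collects. Suppose that the hazard rates are non-decreasing and at least $L$, and that $N/K$ is large. We show that M-UCB, run with the true hazard bounds or a common one, has worst-case regret of order at least $(K/N)^{1/3}/L$, whereas the minimax order is $(K/N)^{1/2}/L$. We then remove $L$ by measuring the loss in quantile levels, for arbitrary continuous rewards. With a known horizon, the minimax order is still $(K/N)^{1/2}$. With an unknown horizon, the best uniform exponent of $1/N$ is exactly $(\sqrt3-1)/2$ for two arms and tends to $1/4$ as $K$ grows. The unknown-horizon lower bounds hold under the hazard assumption, even for a player who knows the distributions.

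## A. Setting and Main Results

The supplement to *Median-based Bandits for Unbounded Rewards*, which we call the source, bounds the sub-optimal draws of the policy M-UCB. Its Appendix C relates these draws to the risk-averse regret of Cassel et al. (2018), and then replaces that regret by an additive one. We study how far M-UCB can be improved for the risk-averse regret itself. This section states the results, Section B proves them, and Section C discusses earlier work.

### A.1. Risk-averse Regret and Rank Regret

There are $K\ge2$ independent arms. Arm $i$ gives i.i.d. rewards with continuous distribution function $F_i$. In round $t$, a possibly randomised policy draws arm $A_t$ and receives $X_t$. We write $T_i(N)$ for the number of draws of arm $i$ in $N$ rounds. A policy is *anytime* if it does not depend on $N$.

The median of $n$ numbers is their $\lceil n/2\rceil$-th largest. Let $\hat m_{i,n}$ be the median of the first $n$ rewards of arm $i$, and let $M_N$ be the median of $X_1,\dots,X_N$. We use the assumption of the source only where stated.

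**Assumption 1.** *Each arm $i$ has support $[0,\infty)$ and a non-decreasing hazard rate with infimum $L_i\ge L>0$.*

Under Assumption 1, let $*$ denote an arm with the largest population median $m_*$, and let $\Psi_N$ count the draws of arms with smaller medians.

**Definition 1** (Risk-averse regret). *The expected risk-averse regret for the median is*
$$R_N^U=\mathbb E[\hat m_{*,N}]-\mathbb E[M_N].$$

This is the regret recalled in Definition 8 of the source. To state guarantees without $L$, we measure the loss in quantile levels instead.

**Definition 2** (Rank regret). *The margin of arm $i$ at level $x$ is $g_i(x)=\frac12-F_i(x)$. With $g(x)=\max_i g_i(x)$, the rank regret is*
$$\rho_N=\mathbb E[g(M_N)_+].$$

The loss is thus at most $u$ whenever $M_N$ reaches the $(\frac12-u)$-quantile of every arm. A bound on the rank regret gives a bound on the risk-averse regret.

**Proposition 1.** *Under Assumption 1, every policy, including one that knows the distributions, satisfies*
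$$\mathbb E(M_N-m_*)_+\le\frac{3}{L\sqrt N},\qquad \mathbb E(m_*-M_N)_+\le\frac{2\rho_N}{L}.\tag{1}$$
*Consequently $R_N^U\le(2\rho_N+3/\sqrt N)/L$.*

Cassel et al. use a stronger benchmark: the best policy that knows $N$ and the distributions. By (1), its value lies between $\mathbb E[\hat m_{*,N}]$ and $m_*+3/(L\sqrt N)$. Our upper bounds compare with the latter value, so all our bounds on $R_N^U$ also hold for that benchmark.

### A.2. Median-based Policies

**Definition 3** (Median-monotone policy). *A policy is median-monotone if it never draws arm $i$ while some arm $j$ with $L_j\le L_i$ has both a strictly larger empirical median and strictly fewer draws. An undrawn arm has empirical median $+\infty$.*

M-UCB adds to the empirical median a width that decreases with the number of draws and with $L_i$. It is therefore median-monotone for all non-negative hyper-parameters, whether it uses the true $L_i$ or a common bound. The median version of U-UCB (Cassel et al., 2018) is also median-monotone.

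**Theorem 1** (Cube-root lower bound). *There are universal constants $c,C>0$ with the following property. For every $L>0$ and $N\ge CK$, there is an instance satisfying Assumption 1 on which every median-monotone policy has*
$$R_N^U\ge\frac cL\Big(\frac KN\Big)^{1/3}.$$

### A.3. Known Horizon

Our policies use order statistics other than the median. For an arm with $n$ rewards and a real number $w$, let $I_{i,n}(w)$ be its $\lceil n/2+w\rceil$-th largest reward. Set $I_{i,n}(w)=+\infty$ if this rank is at most $0$, and $I_{i,n}(w)=-\infty$ if it exceeds $n$. In round $t$, write $n_i=T_i(t-1)$. Ties are broken arbitrarily.

**Definition 4** (Tilted rule). *The tilted rule with parameter $h>0$ draws an arm maximising $I_{i,n_i}(w_h(n_i))$, where*
$$w_h(n)=3n\sqrt{K/h}-\sqrt{h/K}.$$

The second term gives every arm an allowance for exploration. The first term requires enough high rewards to pay for all $K$ allowances. The rule does not use $L$.

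**Theorem 2** (Minimax regret).

*(a) For all continuous arms, the tilted rule with $h=N$ has $\rho_N\le4\sqrt{K/N}$. Under Assumption 1 it also has $R_N^U\le(11/L)\sqrt{K/N}$.*

*(b) There are universal constants $c,C>0$ with the following property. For every $L>0$, every $N\ge CK$ and every policy, some instance satisfying Assumption 1 with all $L_i=L$ has*
$$R_N^U\ge\frac cL\sqrt{\frac KN}\qquad\text{and}\qquad\rho_N\ge c\sqrt{\frac KN}.$$

### A.4. Unknown Horizon

M-UCB is anytime, but this does not explain Theorem 1. An anytime index of the kind introduced by Szörényi et al. (2015) nearly attains the minimax rate in terms of $L$.

**Proposition 2.** *Under Assumption 1, for $N\ge\max(K,3)$, the policy maximising $I_{i,n_i}(-\sqrt{2n_i\log t})$ has $R_N^U\le(21/L)\sqrt{K\log N/N}$.*

For the rank regret, however, an unknown horizon has a polynomial cost. Let
$$\sigma=\frac{\sqrt3-1}{2}\approx0.366,\qquad\text{so that}\quad 2\sigma^2+2\sigma=1.$$

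**Definition 5** (Repair policy for two arms). *In round $t$, put $b_t=\sqrt{t\log t}$ and*
$$W_i=I_{i,n_i}(-b_t),\qquad V_i=I_{i,n_i}(n_it^{-\sigma}-b_t),\qquad y=\max(V_1,V_2).$$
*If fewer than $(t-1)/2+4b_t$ of all past rewards are at least $y$, call the round a repair and draw an arm maximising $V_i$. Otherwise draw an arm maximising $W_i$.*

**Theorem 3** (Anytime upper bounds). *The following hold for all continuous arms.*

*(a) The tilted rule with $h=t$ in round $t$ has $\rho_N\le4(K/N)^{1/4}$ for every $N$.*

*(b) For $K=2$, the repair policy has $\rho_N\le17N^{-\sigma}\sqrt{\log N}$ for every $N$ above a universal constant.*

**Theorem 4** (Anytime lower bound). *Let $K\ge2$ and*
$$\gamma>\min\Big\{\sigma,\ \tfrac14\cdot4^{1/\lfloor\sqrt K\rfloor}\Big\}.$$
*For every $C>0$, there is a $K$-armed instance satisfying Assumption 1 with $L=1/4$ on which every anytime policy has $\rho_N>CN^{-\gamma}$ for some $N$. This includes policies that know the instance.*

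Let $\gamma_K$ be the supremum of the $\gamma$ for which some anytime policy has $\rho_N=O(N^{-\gamma})$, uniformly over continuous $K$-armed instances. Theorems 3 and 4 give the following.

**Corollary 1.** *We have $\gamma_2=(\sqrt3-1)/2$ and $\lim_{K\to\infty}\gamma_K=1/4$. Both values are unchanged if the instances must satisfy Assumption 1.*

## B. Proof

All the proofs count rewards above a fixed level. Let $S_{i,n}(x)$ be the number of the first $n$ rewards of arm $i$ that are at least $x$, minus $n/2$. Let $S_N(x)=\sum_iS_{i,T_i(N)}(x)$. For real $x$,
$$M_N\ge x\iff S_N(x)\ge0,\qquad I_{i,n}(w)\ge x\iff S_{i,n}(x)\ge w.\tag{2}$$
Subtracting conditional means gives
$$S_N(x)=\sum_ig_i(x)T_i(N)+Z_N(x).\tag{3}$$
Here $Z_N(x)$ is a martingale whose increments are bounded by $1$ and have conditional variance $\frac14-g_{A_t}(x)^2$. In particular, $\mathbb E[Z_N(x)^2]\le N/4$.

### B.1. Proof for Proposition 1

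As in the source, we use Rényi's representation (Boucheron & Thomas, 2012, Theorem 2.5). The $k$-th largest of $N$ independent standard exponentials has the law of $\sum_{l=k}^NE_l/l$, where the $E_l$ are independent standard exponentials. Taking $k=\lceil N/2\rceil$, their median $M^Y$ satisfies
$$\log2\le\mathbb E[M^Y]\le\log2+2/N,\qquad\operatorname{Var}(M^Y)\le4/N.\tag{4}$$

*Proof.* Generate the rewards as $X_t=\varphi_{A_t}(Y_t)$, where the $Y_t$ are independent standard exponentials and $\varphi_i(y)=F_i^{-1}(1-e^{-y})$. Each $\varphi_i$ is increasing and $1/L$-Lipschitz, with $\varphi_i(\log2)\le m_*$. Hence
$$M_N\le m_*+(M^Y-\log2)_+/L.$$
By (4),
$$\mathbb E(M^Y-\log2)_+\le\frac2N+\frac12\sqrt{\operatorname{Var}(M^Y)}\le\frac3{\sqrt N},$$
which proves the first inequality.

For $0\le x\le m_*$ we have $1-F_*(x)\ge\frac12e^{L(m_*-x)}$. Therefore $g(x)\ge L(m_*-x)/2$, which proves the second inequality. The bound on $R_N^U$ follows by applying the first inequality to the policy that always draws arm $*$. □

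### B.2. Proof for Theorem 1

We concentrate the sub-optimal arms just below $m_*$. Their median gaps are small, but most of their rewards count against levels close to $m_*$.

*Proof.* Rescale so that $L=1$. Put $\Delta=(K/N)^{1/3}$ and $n_0=\lceil\Delta^{-2}\rceil$, with $N/K$ sufficiently large.

Arm 1 is exponential with rate $3$, and has median $m_*=(\log2)/3$. Let $a=m_*-\Delta$. Every other arm has hazard rate $1$ on $[0,a)$ and $4/\Delta$ afterwards. With $s=\Delta/128$ and $x=m_*-s$,
$$g_1(x)=\tfrac12(e^{3s}-1)\le2s,\qquad g_i(x)\le e^{-2}-\tfrac12\le-\tfrac14\quad(i\ne1).\tag{5}$$
In particular, arm 1 is optimal.

Call an arm $i\neq1$ *steady* if, for every $n\ge1$, more than half of its first $n$ rewards are at least $a$. Each reward is at least $a$ with probability $p=e^{-a}>3/4$. By the gambler's ruin formula, the arm is steady with probability $2p-1>1/2$. Markov's inequality shows that, with probability at least $1/3$, there are at least $(K-1)/4$ steady arms.

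By the central limit theorem for the sample median, $\mathbb P(\hat m_{1,n_0}<a)\to\Phi(-3)>10^{-3}$ as $N/K\to\infty$. Here $\Phi$ is the standard normal distribution function. By independence, both events hold together with probability at least $1/3000$.

Suppose both hold. If arm 1 is drawn at most $n_0$ times, then $\Psi_N\ge N-n_0$. Otherwise, Definition 3 forces every steady arm to have at least $n_0$ draws before draw $n_0+1$ of arm 1. Since $Kn_0\ge N\Delta$, either case gives $\Psi_N\ge N\Delta/8$. Then
$$S_N(x)\le2sN-\Psi_N/4+Z_N(x)\le-N\Delta/64+Z_N(x),\tag{6}$$
where the first step uses (3) and (5).

Chebyshev's inequality gives $\mathbb P(Z_N(x)\ge N\Delta/64)\le1024N^{-1/3}$. Therefore
$$R_N^U\ge m_*-\mathbb E[M_N]\ge s\Big(\frac1{3000}-\frac{1024}{N^{1/3}}\Big)-\frac3{\sqrt N}.\tag{7}$$
The first step of (7) uses (4), and the second uses (1), (2) and (6). Since $\Delta\ge N^{-1/3}$, the right side is at least $c\Delta$ when $N/K$ is large. □

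The argument does not depend on how the policy defines the median of an even number of rewards.

### B.3. Proof for Theorem 2

We begin with a lemma that covers both known and unknown horizons.

**Lemma 1.** *Let the arms be continuous and let $0<h_0\le N$. Suppose that every round $t$ with $\sqrt{KN}<t\le N$ uses the tilted rule with some parameter in $[h_0,N]$. Then $\rho_N\le4\sqrt{K/h_0}$.*

*Proof.* Since $\rho_N\le1/2$, we may assume $N\ge36K$. Put $r=\sqrt{K/h_0}$. For $u\in(3r,\frac12)$, choose a level $x$ and an arm $j$ with $g_j(x)=g(x)=u$.

Take $\lambda=8(u-3r)$. By Hoeffding's lemma, $\exp\{\lambda(3rn-S_{j,n}(x))\}$ is a supermartingale in $n$. Ville's inequality gives
$$\mathbb P\big(\exists n:\ S_{j,n}(x)<w_{h_0}(n)\big)\le e^{-8(u-3r)/r}.\tag{8}$$

Suppose the event in (8) does not occur. The function $w_h(n)$ is non-increasing in $h$. By (2), arm $j$ has index at least $x$ in every round after $\sqrt{KN}$, and hence so does the arm drawn.

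Write $\eta=3\sqrt{K/N}\le\frac12$ and $T_i=T_i(N)$. If arm $i$ is drawn after round $\sqrt{KN}$, its last draw gives
$$S_{i,T_i}(x)\ge w_N(T_i-1)-\tfrac12\ge\eta T_i-\sqrt{N/K}-1.\tag{9}$$
Every other arm satisfies $S_{i,T_i}(x)\ge-T_i/2\ge\eta T_i-T_i$, and these arms have at most $\sqrt{KN}$ draws in total. Summing over all arms,
$$S_N(x)\ge3\sqrt{KN}-\sqrt{KN}-K-\sqrt{KN}\ge0.\tag{10}$$

Thus $M_N\ge x$, and so $g(M_N)\le u$. The right side of (8) therefore bounds $\mathbb P(g(M_N)>u)$. Integrating over $u$ gives $\rho_N\le3r+r/8$. □

*Proof of Theorem 2.* Part (a) follows from Lemma 1 with $h_0=N$ and from Proposition 1.

For part (b), rescale so that $L=1$, and put $\delta=\frac13\sqrt{K/N}$. Let $F_0$ have hazard rate $1$ on $[0,\frac14)$ and $1+\delta$ afterwards. Then
$$\mathrm{KL}(F_0,\mathrm{Exp}(1))\le\log(1+\delta)-\frac{\delta}{1+\delta}\le\frac{\delta^2}2.$$

When all arms have law $F_0$, some arm $i$ has $\mathbb E[T_i(N)]\le N/K$. For this arm, $\mathbb P(T_i(N)\le3N/4)\ge1/3$. Now replace its law by $\mathrm{Exp}(1)$, which makes it optimal. By the chain rule, the divergence between the two laws of the play is at most $1/18$. Pinsker's inequality then gives, in the new instance,
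$$\mathbb P(\Psi_N\ge N/4)\ge1/6.\tag{11}$$

It remains to convert these draws into a loss in the median. Generate the rewards as in Section B.1. Then $X_t\le Y_t$, and $M^Y$ has the law of $\hat m_{*,N}$. Hence $R_N^U=\mathbb E[M^Y-M_N]$, with a non-negative integrand.

Put $s=\delta/400$. For $x\in s\mathbb Z\cap[\frac12,1]$, define two counts:

- $B(x)$ counts the rounds $t\le N$ with $Y_t\in[x,x+2s)$.
- $D(x)$ counts those of the first $\lceil N/4\rceil$ sub-optimal draws that have $Y_t\in[x,x+\delta/4)$. If there are too few such draws, append independent exponentials.

Both counts are binomial, because $A_t$ is chosen before $Y_t$ is generated. Their means satisfy $\mathbb E[B(x)]\le N\delta/200$ and $\mathbb E[D(x)]\ge N\delta/48$.

There are $O(\sqrt N)$ grid points, and $N\delta\ge\sqrt N/3$. Chernoff's bound and (4) show that, for large $N$, with probability at least $11/12$,
$$M^Y\in[0.6,1]\quad\text{and}\quad D(x)>B(x)\ \text{ at every grid point}.\tag{12}$$

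Suppose the events in (11) and (12) both occur. Choose a grid point $x\in(M^Y-2s,M^Y-s]$. Every draw counted by $D(x)$ has $X_t<x\le Y_t$. Therefore
$$\#\{t:X_t\ge x\}\le\#\{t:Y_t\ge x+2s\}+B(x)-D(x)<N/2.$$
This gives $M_N<M^Y-s$, and hence $R_N^U\ge s/12$.

Finally, (1) and (4) give $\rho_N\ge\frac12(R_N^U-2/N)$, which is at least $c\sqrt{K/N}$ for large $N$. □

### B.4. Proof for Proposition 2

*Proof.* By Hoeffding's inequality, $\mathbb P(S_{*,n}(m_*)<-\sqrt{2n\log t})\le t^{-4}$. Sum over $n\le t$ and $t>\sqrt N$. With probability at least $1-2/N$, the optimal arm has index at least $m_*$ in every round after $\sqrt N$.

On this event, considering the last draw of each arm as in Lemma 1 gives
$$S_N(m_*)\ge-\sum_i\sqrt{2T_i(N)\log N}-\frac K2-\frac{\sqrt N}2\ge-3\sqrt{KN\log N}.\tag{13}$$

Put $s=(16/L)\sqrt{K\log N/N}$. If $s\ge m_*$, then $M_N\ge m_*-s$ always. Otherwise $Ls\le Lm_*\le\log2$. By the hazard bound, the variables
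$$\mathbb I\{X_t\ge m_*\}-e^{-Ls}\,\mathbb I\{X_t\ge m_*-s\}$$
have non-positive conditional means. They also lie in an interval of length $1$.

If (13) holds and $M_N<m_*-s$, their sum is at least
$$(1-e^{-Ls})N/2-3\sqrt{KN\log N}\ge\sqrt{KN\log N}.$$
By the Azuma–Hoeffding inequality, this has probability at most $1/N$. Thus $\mathbb E(m_*-M_N)_+\le s+3m_*/N$. Adding the first bound in (1) proves the claim. □

### B.5. Proof for Theorem 3

*Proof.* Part (a) is trivial for $N<K$. For $N\ge K$, it is Lemma 1 with $h_0=\sqrt{KN}$.

For part (b), take $N$ above a sufficiently large universal constant. Put
$$P=N^{1-\sigma}\sqrt{\log N},\qquad u=16P/N,$$
and note that $b_N=o(P)$. Choose a level $x$ and an arm $j$ with $g_j(x)=g(x)=u$.

Hoeffding's maximal inequality shows that, except with probability $\sum_{t\ge\sqrt N}2t^{-2}\le4/\sqrt N$,
$$|S_{j,n}(x)-nu|\le b_t\qquad\text{for all }t\ge\sqrt N\text{ and }n\le t.\tag{14}$$
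We show that (14) implies $S_N(x)\ge0$. This gives $\rho_N\le u+2/\sqrt N$, which suffices.

Let $i$ be the other arm, and let $t$ be the round of its last draw up to $N$. Set $t=0$ if it is never drawn. The quantities $n_i,n_j,V,W$ and $y$ below refer to round $t$.

**Case 1: $T_j(N)<N/4$.** Then $t\ge n_i+1>3N/4$ and $t^{-\sigma}\le u$. By (2) and (14), $V_j\ge x$, so $y\ge x$.

If round $t$ is a repair, then $V_i=y\ge x$. Hence
$$S_N(x)\ge n_it^{-\sigma}-b_t-\tfrac12-b_N\ge\tfrac12N^{1-\sigma}-2b_N-\tfrac12\ge0.$$

If it is not a repair, then $S_{t-1}(x)\ge4b_t$. After round $t$ only arm $j$ is drawn, and by (14) its contribution falls by at most $2b_N$. Hence $S_N(x)\ge4b_t-\frac12-2b_N\ge0$.

**Case 2: $T_j(N)\ge N/4$.** By (14), arm $j$ contributes at least $4P-b_N$ to $S_N(x)$. It is enough to prove
$$S_{i,T_i(N)}(x)\ge-3P-\tfrac12.\tag{15}$$
This is immediate if $t<\sqrt N$. It also holds if $W_i\ge x$, since the left side is then at least $-b_t-\frac12$.

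Assume therefore that $t\ge\sqrt N$ and $W_i<x$. By (14), $W_j\ge x$, so round $t$ must be a repair. Thus $y=V_i\le W_i<x$. Also $y>-\infty$, because $t^{-\sigma}\le\frac12$. We obtain
$$4b_t>S_{i,n_i}(y)+S_{j,n_j}(y)\ge n_it^{-\sigma}+un_j-2b_t.\tag{16}$$
The first inequality in (16) is the repair condition. The second uses (2) for arm $i$, and $y<x$ together with (14) for arm $j$.

From (16), $n_i\le6t^{1/2+\sigma}\sqrt{\log t}\le t/2-1$. Hence $n_j\ge t/2$. Using (16) again,
$$t\le144u^{-2}\log N\le N^{2\sigma}.$$
It follows that
$$n_i\le6N^{\sigma+2\sigma^2}\sqrt{\log N}=6P,$$
where the equality uses $2\sigma^2+2\sigma=1$. Since $S_{i,T_i(N)}(x)\ge-(n_i+1)/2$, this proves (15). □

### B.6. Proof for Theorem 4

We use a ladder of arms in which higher levels have smaller margins. A draw that helps to secure a low level counts against the higher levels. The next lemma turns an anytime guarantee into a finite system of inequalities. Afterwards, we choose ladders for which this system has no solution.

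**Lemma 2.** *Fix $C,\gamma>0$, $\kappa>1/\gamma$ and $1=a_1<\dots<a_K$. Suppose that every $K$-armed instance satisfying Assumption 1 with $L=1/4$ admits an anytime policy with $\rho_N\le CN^{-\gamma}$ for all $N$. Then there are numbers $D_1=\kappa/2,D_2,\dots,D_K$ with the following property. If $j=1$ or $D_j>\kappa a_j/2$, then some $l\in\{j,\dots,K\}$ satisfies*
$$D_j+a_l\le\kappa a_j,\tag{17}$$
*and, if $l<K$,*
$$D_{l+1}\ge D_j+a_l.\tag{18}$$

*Proof.* For each integer $v\ge4$, we construct an instance. Put $x_j=1+j\epsilon$ and $p_j=\frac12+v^{-a_j}$. Arm $j$ has hazard rate $\log(1/p_j)/x_j$ on $[0,x_j)$ and $2/\epsilon$ afterwards.

For sufficiently small $\epsilon=\epsilon(v)>0$, Assumption 1 holds with $L=1/4$, because $\log(4/3)>1/4$. Moreover, $g_j(x_j)=v^{-a_j}$ and
$$0<g_l(x_j)\le2v^{-a_l}\quad(l\ge j),\qquad g_l(x_j)\le-\tfrac14\quad(l<j).\tag{19}$$
The first bound holds because $g_l(x_j)\to v^{-a_l}$ as $\epsilon\to0$. The second holds because $1-F_l(x_j)\le e^{-2}$.

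Run the assumed policy on this instance, and put $N_j=\lceil v^{\kappa a_j}\rceil$. We need three facts as $v\to\infty$.

1. For every $j$,
$$\mathbb P(M_{N_j}<x_j)\le\rho_{N_j}/g(x_j)\le Cv^{a_j(1-\kappa\gamma)}\to0.$$
2. For every $j$, Chebyshev's inequality gives $\mathbb P(Z_{N_j}(x_j)>\sqrt{N_j}\log v)\to0$.
3. At level $x_1$, the martingale increments are bounded, and their conditional variances tend uniformly to $1/4$ by (19). Under these conditions the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) says that $2Z_{N_1}(x_1)/\sqrt{N_1}$ is asymptotically standard normal. Hence $\mathbb P(Z_{N_1}(x_1)\le-\sqrt{N_1}/2)\to\Phi(-1)>0$.

For every large $v$, we can therefore fix one outcome on which $Z_{N_1}(x_1)\le-\sqrt{N_1}/2$ and, for all $j$, both $M_{N_j}\ge x_j$ and $Z_{N_j}(x_j)\le\sqrt{N_j}\log v$. On this outcome, (2), (3) and (19) give
$$2\sum_{l\ge j}v^{-a_l}T_l(N_j)\ge\frac14\sum_{l<j}T_l(N_j)-Z_{N_j}(x_j).\tag{20}$$

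Pass to a subsequence of $v$ along which all the limits
$$e_{l,j}=\lim\frac{\log(1+T_l(N_j))}{\log v}\in[0,\kappa a_j]$$
exist. They are non-decreasing in $j$. For $j\ge2$, define $D_j=\max_{l<j}e_{l,j}$.

If $j=1$, the right side of (20) is at least $\sqrt{N_1}/2=v^{D_1+o(1)}$. If $D_j>\kappa a_j/2$, it is at least $v^{D_j-o(1)}$, because $\sqrt{N_j}\log v$ has smaller order.

In both cases, comparing exponents in (20) gives an $l\ge j$ with $e_{l,j}\ge D_j+a_l$. Inequality (17) follows from $e_{l,j}\le\kappa a_j$. Inequality (18) follows from $D_{l+1}\ge e_{l,l+1}\ge e_{l,j}$. □

*Proof of Theorem 4.* Suppose the conclusion fails for some $C$. We treat the two thresholds separately.

**The threshold $\sigma$.** It suffices to consider $K=2$, since further arms can be copies of these two. We have $1/\sigma=1+\sqrt3$, so we can choose
$$\max(2,1/\gamma)<\kappa<1+\sqrt3.$$
Then $(\kappa-1)\kappa/2<1+\kappa/2$. Choose $a_2>\kappa/2$ such that $(\kappa-1)a_2<1+\kappa/2$, and apply Lemma 2.

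At $j=1$, inequality (17) rules out $l=2$. Thus $l=1$, and (18) gives
$$D_2\ge1+\kappa/2>(\kappa-1)a_2>\kappa a_2/2.$$
The lemma therefore applies at $j=2$, where (17) gives $D_2\le(\kappa-1)a_2$. This is a contradiction.

**The threshold near $1/4$.** Put
$$r=\lfloor\sqrt K\rfloor,\qquad\theta=2^{1/r},\qquad\kappa=4/\theta^2,\qquad a_j=\theta^{j-1}.$$
The hypothesis on $\gamma$ is exactly $\kappa>1/\gamma$, so Lemma 2 applies.

Write $z_j=D_j/a_j$. Consider an index $j$ with $j=1$ or $z_j>\kappa/2$, and let $l$ be given by the lemma. By (17),
$$1\le a_l/a_j\le\kappa-z_j\le\kappa/2=\theta^{r-2}.\tag{21}$$
In particular, $z_j\le\kappa-1$ and $l+1\le j+r-1$. If $l<K$, then
$$z_{l+1}\ge\frac{D_j+a_l}{\theta a_l}\ge\frac{\kappa}{\theta(\kappa-z_j)}\ge\frac{4z_j}{\theta\kappa}=\theta z_j.\tag{22}$$
The three inequalities in (22) use (18), (21) and $z_j(\kappa-z_j)\le\kappa^2/4$, respectively. Since $\theta z_j>\kappa/2$, the lemma applies again at $l+1$.

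Start from $j=1$ and take this step $r$ times. The index never exceeds $1+r(r-1)\le K$, so every step is available. The final index has $z\ge\theta^r\kappa/2=\kappa$, which contradicts (21). □

## C. Regret Choices and Earlier Work

This section compares the regrets used for median bandits and records where the ingredients of our proofs come from.

### C.1. Median-based Regret

The pseudo-regret of the source charges each draw by the gap between two medians. When all $L_i\ge L$, its Corollary 2 gives a worst-case loss per round of order $\sqrt{K\log N/N}/L$. Theorem 1 shows that this rate does not carry over to the median of the collected rewards.

The reason is visible in (3). A draw affects $M_N$ through its margin, and the margin can be of constant size when the median gap is arbitrarily small. A lower bound on the hazard rate does not prevent this.

Zhang & Ong (2021) use the same hazard assumption for best-arm identification. There, the rewards collected during exploration are not scored.

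### C.2. Risk-averse Regret

Cassel et al. (2018) developed the framework in which a policy is scored by a functional of all its rewards, with value-at-risk as one example. Their guarantees for U-UCB have constants that depend on the instance. Our hard instances vary with $N$, or with $C$ in Theorem 4, so they do not conflict with such guarantees.

Cassel et al. also show that drawing one fixed arm is asymptotically optimal for value-at-risk. Theorem 4 concerns what is possible uniformly over instances at finite horizons. Quantile criteria are known to be time-inconsistent (Boda & Filar, 2006), and Corollary 1 quantifies this effect for the median. We know of no earlier determination of the minimax rate or the anytime exponents for this objective.

### C.3. Rank-based Policies and Proof Techniques

Optimistic order statistics, and errors measured in quantile levels, appear in Szörényi et al. (2015) and Howard & Ramdas (2022). Proposition 2 only adds an analysis of this kind of index for $M_N$.

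The tilted rule draws on three ideas from mean-based bandits:

- Audibert & Bubeck (2009) control the lowest index of the best arm.
- Simchi-Levi et al. (2022) use exploration bonuses proportional to $1/n$.
- Riou et al. (2024) share a loss budget equally among the arms.

Our positive tilt turns these ideas into the pathwise inequality (10), which needs no density assumption.

The change of measure in Theorem 2(b) follows Auer et al. (2002). The recursion (22) is a form of the classical lower bound of $4$ for deterministic online bidding (see Chrobak et al., 2008). The new step is Lemma 2, which reduces the bandit problem to that recursion, with the margin exponents $a_l$ acting as bids.

**Horizon Discussion:** For the mean of bounded rewards, an unknown horizon changes the minimax regret only by a constant factor (Degenne & Perchet, 2016). For the rank regret of the median, it changes the exponent. The levels in Lemma 2 are close together only to satisfy Assumption 1. Rank regret is invariant under continuous, strictly increasing transformations of the rewards, so without that assumption the levels can be placed arbitrarily far apart.

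We do not determine $\gamma_K$ for finite $K\ge3$, or whether the logarithms in Proposition 2 and Theorem 3(b) are needed. Theorem 1 does not cover M-UCB with estimated hazard bounds.
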